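# Learning and 1-bit Compressed Sensing from Any Stable Embedding

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider the recovery of a unit vector $w^*\in\mathbb R^d$ from measurements $\mathrm{sign}(w^*\cdot x_i)$, a $\nu$ fraction of which an adversary has flipped. For linear measurements, one deterministic property of the matrix, restricted isometry, guarantees efficient recovery. Its 1-bit counterpart is *stable embedding*: the normalized Hamming distance between two sign patterns is comparable, up to an additive $\epsilon$, to the distance between the signals. This property makes exhaustive search accurate, but efficient algorithms of the same accuracy have needed further assumptions.

We show that every stable embedding of constant distortion can be decoded to error $O(\nu+\epsilon)$ in deterministic polynomial time. The embedding need only hold at $w^*$, and the measurements may be any quantizers with convex cells. Consequently, halfspaces can be learned to error $O(\nu)+\epsilon$ from $\tilde O(d/\epsilon)$ examples under every distribution whose disagreement is comparable to angle, even if the adversary also replaces points.

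For $t$-sparse signals, we decode every binary $\epsilon$-stable embedding of order $O(t)$ to error $O(\nu+t^2\epsilon)$. Under a flatness condition on the rows, we obtain error $O(t^{1/k}\nu+\epsilon)$ from any constant-distortion embedding of order $t^{O(k)}$, and error $O(\nu+\epsilon)$ from a number of random measurements nearly quadratic in $t$. A statistical query lower bound matches this quadratic dependence.

## 1. Introduction

Recovering $w^*$ from the signs of the inner products $w^*\cdot x_i$ is the task of learning a halfspace. When $w^*$ is $t$-sparse, it is also the task of 1-bit compressed sensing. If some signs are wrong, the natural estimate is a vector that contradicts as few of them as possible. Finding one is NP-hard, even approximately (Guruswami and Raghavendra, 2009). Both fields therefore ask which measurements permit efficient recovery.

For linear measurements there is a standard answer. If a matrix approximately preserves distances between sparse vectors, then a convex program recovers them, however the matrix was produced (Candès et al., 2006). Jacques et al. (2013) proposed a 1-bit counterpart, the *binary $\epsilon$-stable embedding* (B$\epsilon$SE), in which Hamming distance approximates normalized angle to within $\epsilon$. It implies that the exhaustive estimate has error $O(\nu+\epsilon)$. To our knowledge, it was not known to imply a comparable bound for any efficient decoder. One can estimate $w_j^*$ from the Hamming distance to the sign pattern of $e_j$, but this loses a factor of $\sqrt t$, or $\sqrt d$ without sparsity.

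Learning theory has the same gap. Awasthi, Balcan, Haghtalab and Zhang (2016) obtain error $O(\nu)+\epsilon$ for sparse signals under isotropic log-concave distributions. They use the relation between disagreement and angle, which is the reason recovery is statistically possible. They also use bounds on tails and on the mass and variance of bands around a hyperplane. Later constant-factor learners also rely on density or moment bounds. We ask whether computation needs these extra assumptions.

**Our Results:** Call a set of measurements a *stable embedding with slack $\epsilon$* if the fraction of them separating any $u$ and $v$ is $\Theta(\|u-v\|)\pm\epsilon$. Our main theorem says that this property suffices.

**Theorem 4 (informal).** *Given any stable embedding and measurements of any $w^*$, a $\nu$ fraction of them corrupted, a deterministic polynomial-time algorithm finds $w$ with $\|w-w^*\|=O(\nu+\epsilon)$.*

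The dependence on $\nu$ is optimal up to a constant. The guarantee is uniform, since the signal and the corruptions may depend on the matrix. The proof uses only that each observation confines $w^*$ to a convex set. It therefore covers dithered and multi-bit quantizers, linear classifiers over any features, and multiclass linear classifiers, whenever the embedding inequalities hold at the target.

We next consider embeddings *of order $s$*, which control only $s$-sparse vectors. A row is *$L$-flat* if half of its entries are within a factor $L$ of its largest entry in magnitude.

**Theorems 9 and 11 (informal).** *Let $w^*$ be $t$-sparse. Every B$\epsilon$SE of order $O(t)$ can be decoded efficiently to error $O(\nu+t^2\epsilon)$. For every $k\ge2$, every stable embedding of order $t^{O(k)}L^3$ with $L$-flat rows can be decoded efficiently to error $O(t^{1/k}\nu+\epsilon)$.*

For random measurements we obtain a constant factor from polynomially many examples.

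**Theorem 13 (informal).** *Suppose that disagreement under a distribution $D$ is comparable to angle, and that an adversary replaces a $\nu$ fraction of the labeled examples. Then $\tilde O(d/\epsilon)$ examples suffice for efficient recovery with error $O(\nu+\epsilon)$. If $w^*$ is $t$-sparse and examples are typically $L$-flat, then $t^2L^4\epsilon^{-2}\,\mathrm{polylog}(d,L)$ examples suffice.*

### 1.1. Techniques

**Learning the scale of each measurement:** Multiplying a row by a positive number changes no signs. An embedding therefore says nothing about the magnitudes on which convex losses depend. Normalizing the rows does not repair this. In a normalized Gaussian matrix, replacing an $O(1/\sqrt d)$ fraction of the rows by one common vector barely affects the embedding, yet gives control of the sign-weighted average.

We instead compute a scale for each row. Given an iterate $\mu$, let $n_i=y_ix_i$ range over the measurements that it violates. We find a matrix $M\succeq0$ of bounded trace that nearly maximizes $\sum_i\log(n_i^\top Mn_i)$, and divide $n_i$ by $(n_i^\top Mn_i)^{1/2}$. By near-optimality, the rescaled vectors have bounded second moments. A few corrupted ones therefore cannot move their average far.

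**From the embedding to a margin:** We must also show that rescaling preserves the signal. Suppose that many rescaled constraints were nearly tight at $w^*$. A short Gaussian perturbation of $w^*$, with covariance proportional to $M$, would violate a constant fraction of them. This gives a point much closer to $w^*$ than $\mu$ is, with a comparable number of violations. The embedding rules this out. So the average of the rescaled vectors has constant correlation with the direction of $w^*$.

**Sparsity:** For sparse signals, $M$ must be assembled from sparse vectors, which is a sparse eigenvalue problem. We solve it approximately at a larger sparsity, or through a semidefinite relaxation when the rows are random. For a B$\epsilon$SE there is a shortcut. Pairwise disagreements determine how often *three* halfspaces agree, and this yields a quadratic tail bound after an explicit rescaling.

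## 2. Related Work

Awasthi et al. (2017) used localization to obtain error $O(\nu)$ under isotropic log-concave distributions. Constant-factor guarantees followed for $s$-concave distributions (Balcan and Zhang, 2017) and for distributions with suitable two-dimensional densities and tails (Diakonikolas et al., 2020). Shen (2021) handled corrupted points with a nearly linear sample size under log-concavity. We keep only the comparison between disagreement and angle.

Recent papers treat affine halfspaces under log-concave distributions (Zheng, 2026; Diakonikolas et al., 2026a) and halfspaces on the hypercube (Diakonikolas et al., 2026b). The embedding inequalities can fail for those targets, so these results are incomparable with ours. The last paper is close in method, since it also uses second moments of the currently misclassified examples.

Our rescaling is a matrix form of the log-optimal portfolio (Bell and Cover, 1980) and a relative of the transform of Forster (2002). Passing from bounds in probability to bounds on moments goes back to Nikishin (1970). Gaussian rounding serves this purpose in robust mean estimation (Depersin and Lecué, 2022; Hopkins et al., 2020). We use the step sizes of Goffin (1977) and the relaxed thresholding of Jain et al. (2014). The trace argument in Lemma 10 is modeled on Arora et al. (2010).

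**Attribute-efficient Learning and 1-bit Compressed Sensing:** Plan and Vershynin (2013) gave an efficient robust decoder for Gaussian matrices. Awasthi et al. (2016) obtained a uniform guarantee for log-concave rows when $\nu=O(\epsilon/\log^2(d/\epsilon))$. For Gaussian rows, Matsumoto and Mazumdar (2024) achieve error $\tilde O(\nu)+O(\epsilon)$ from a nearly optimal number of measurements.

Known deterministic conditions for efficient decoding concern the magnitudes of the entries. Examples are $\ell_1$ restricted isometry (Foucart, 2017) and restricted approximate invertibility (Friedlander et al., 2022). Dirksen and Mendelson (2021) prove embedding inequalities for dithered heavy-tailed measurements and recover from them by minimizing Hamming distance.

The relaxation in Theorem 13 is due to d'Aspremont et al. (2007). It was used for robust sparse estimation by Balakrishnan et al. (2017), and for sparse halfspaces under log-concavity by Shen and Zhang (2021).

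## 3. Preliminaries

We write $\|\cdot\|$ for the Euclidean or operator norm, and $\|x\|_M=(x^\top Mx)^{1/2}$. The operator $H_s$ keeps the $s$ entries of largest magnitude, and $\|h\|_{(s)}=\|H_sh\|$. We set $\mathrm{sign}(0)=1$. Constants hidden by $O(\cdot)$ are absolute. Running times count arithmetic operations and oracle calls. We treat eigenvalue computations and semidefinite programs as exact. Solving them within a factor of two changes only constants.

A *measurement scheme* consists of maps $q_1,\dots,q_m$ on $\mathbb R^d$ whose level sets, or *cells*, are convex. We allow two settings.

- In the *spherical* setting, the cells are cones, $\Omega$ is the unit sphere, and $w^*\in\Omega$. A matrix with nonzero rows $x_i$ defines such a scheme by $q_i(w)=\mathrm{sign}(w\cdot x_i)$.
- In the *ball* setting, $\Omega$ is the unit ball and $\|w^*\|\le1/2$.

Let $\mathrm{dis}(u,v)$ be the fraction of $i$ with $q_i(u)\ne q_i(v)$.

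**Definition 1** *A scheme is a $(c_-,c_+,\epsilon)$-embedding of order $s$ at $w^*$ if every $s$-sparse $w\in\Omega$ satisfies*
$$c_-\|w-w^*\|-\epsilon\le \mathrm{dis}(w,w^*)\le c_+\|w-w^*\|+\epsilon .$$
*Here $\epsilon>0$, and $K=c_+/c_-\ge1$ is the distortion. A matrix is a B$\epsilon$SE of order $s$ if $|\mathrm{dis}(u,v)-\angle(u,v)/\pi|\le\epsilon$ for all nonzero $s$-sparse $u,v$.*

When no order is stated, sparsity is unrestricted.

We observe $y_1,\dots,y_m$, where $y_i\ne q_i(w^*)$ for at most $\nu m$ indices. Put $Q_i=q_i^{-1}(y_i)$ and
$$f(w)=\tfrac1m\,|\{i:w\notin Q_i\}|.$$
We access the cells through a separation oracle. Given $\mu\notin Q_i$, it returns $n_i\ne0$ such that every $w\in Q_i$ satisfies $n_i\cdot w\ge n_i\cdot\mu$. In the spherical setting we require $n_i\cdot w\ge0\ge n_i\cdot\mu$. For a matrix, $n_i=y_ix_i$. The decoders know the sparsity and the parameters of the scheme, but not $\nu$.

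Our main theorem uses only the following consequence of an embedding.

**Definition 2** *The loss $f$ is $(T,\eta)$-round of order $s$ at $w^*$ if, for every $s$-sparse $\mu\in\Omega$ with $f(\mu)>\eta$ and every $s$-sparse $g$,*
$$\|g\|\le\|\mu-w^*\|/T\quad\Longrightarrow\quad f(w^*+g)\le f(\mu)/16 .$$

**Lemma 3** *Let $w^*$ be $t$-sparse, and let the scheme be a $(c_-,c_+,\epsilon)$-embedding of order $s+t$ at $w^*$. Then $f$ is $(128K,\,32(\nu+\epsilon))$-round of order $s$ at $w^*$. Moreover, every $s$-sparse $w\in\Omega$ satisfies $\|w-w^*\|\le(f(w)+\nu+\epsilon)/c_-$.*

See Appendix A for the proof. For an iterate $\mu\in\Omega$, we write
$$E=\{i:\mu\notin Q_i\},\qquad \rho=\|\mu-w^*\|,\qquad 
u=\begin{cases}w^*-\mu&\text{(ball)},\\ w^*-(w^*\cdot\mu)\mu&\text{(spherical)}.\end{cases}$$
Then $\|u\|\le\rho$. The average over $i\in E$ is denoted by $\mathbb E_E$. If $\rho\le\sqrt2$, then for every $i\in E$ and every $g$,
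$$n_i\cdot(u+g)<0\quad\Longrightarrow\quad w^*+g\notin Q_i. \tag{1}$$
In the ball setting this is the oracle's guarantee. In the spherical setting, $w^*\cdot\mu\ge0$ and $n_i\cdot\mu\le0$, so $n_i\cdot(w^*+g)\le n_i\cdot(u+g)<0$.

## 4. Recovery from Any Stable Embedding

### 4.1. Algorithm for the general case

Let $f_\gamma$ be the largest value of $f$ on points of $\Omega$ within distance $\gamma$ of $w^*$.

**Theorem 4** *There is a deterministic algorithm with the following guarantees.*

*(a) Let $T\ge1$ and $\gamma\in(0,1]$. If $f$ is $(T,\eta)$-round at $w^*$, then in time $\mathrm{poly}(m,d,T,\log(2/\gamma))$ it returns $\hat w\in\Omega$ with*
$$f(\hat w)\le\max\{\eta,\ O(T^2)f(w^*),\ f_\gamma\}.$$

*(b) If the scheme is a $(c_-,c_+,\epsilon)$-embedding at $w^*$, then with $T=128K$ and $\gamma=\min(1,\epsilon/c_+)$,*
$$\|\hat w-w^*\|=O\big((K^2\nu+\epsilon)/c_-\big).$$

All our decoders share Algorithm 1 and differ in how they choose directions.

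> **Algorithm 1** DESCENT
>
> **Input:** A sparsity $s$, a rate $\alpha\le1/2$, and an accuracy $\gamma$.
>
> 1. For each $\mu_0\in\{e_1,-e_1\}$ and for $j=0,\dots,\lceil4\alpha^{-2}\log(2/\gamma)\rceil$:
>    - (a) If $f(\mu_j)=0$, stop. Otherwise compute a direction $h$ at $\mu_j$.
>    - (b) Let $h'=h$ in the ball setting and $h'=h-(h\cdot\mu_j)\mu_j$ in the spherical setting.
>    - (c) Let $r_j=\sqrt2(1-\alpha^2/4)^j$. Let $\mu_{j+1}$ be the projection of $H_s(\mu_j+\alpha r_jh')$ onto the unit ball.
>
> **Output:** An iterate with the least value of $f$.

> **Algorithm 2** DIRECTION BY RESCALING
>
> **Input:** The vectors $(n_i)_{i\in E}$, numbers $B,\Lambda\ge1$, and a search routine.
>
> 1. Set $M=0$ and $\theta=1/(2B)$.
> 2. Set $\sigma_i=(1+\|n_i\|_M^2)^{1/2}$ and $\Sigma=\mathbb E_E[n_in_i^\top/\sigma_i^2]$.
> 3. If the routine finds $V\succeq0$ with $\mathrm{tr}\,V\le1$ and $\langle V,\Sigma\rangle\ge4$, set $M\leftarrow(1-\theta)M+\theta V$ and return to Step 2.
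>
> **Output:** $h=\Lambda^{-1/2}\,\mathbb E_E[n_i/\sigma_i]$.

**Proof Outline** The full proof is in Appendix B. We state the lemmas for a $t$-sparse $w^*$; the general case is $t=s=d$. First, it is enough to find directions correlated with $u$.

**Lemma 5** *Let $s\ge\min(d,17t/\alpha^4)$. Suppose that, at every $s$-sparse $\mu\in\Omega$ with $\rho\le\sqrt2$ and $f(\mu)>\eta'$, the direction satisfies*
$$\|h\|_{(3s)}\le1\qquad\text{and}\qquad h\cdot u\ge\alpha\rho. \tag{2}$$
*Then some iterate of Algorithm 1 has loss at most $\eta'$ or lies within distance $\gamma$ of $w^*$.*

Averaging gives such a direction if the scales provide both bounded moments and a margin.

**Lemma 6** *Let $s\ge t$, let $\mu$ be $s$-sparse, and let $\rho\le\sqrt2$. Suppose that numbers $\sigma_i>0$ satisfy*

- *(i) $\mathbb E_E(v\cdot n_i/\sigma_i)^2\le\Lambda$ for every $3s$-sparse unit $v$;*
- *(ii) $n_i\cdot u\ge\kappa\rho\sigma_i$ for at least half of the $i\in E$.*

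*If $f(\mu)\ge16\Lambda f(w^*)/\kappa^2$, then $h=\Lambda^{-1/2}\mathbb E_E[n_i/\sigma_i]$ satisfies (2) with $\alpha=\kappa/(4\sqrt\Lambda)$.*

Algorithm 2 runs until (i) holds. A logarithmic potential bounds its running time.

**Lemma 7** *If every $V$ used in Algorithm 2 satisfies $\|n_i\|_V^2\le B$ for all $i\in E$, then the algorithm makes at most $2B\log(1+B)$ updates.*

Finally, roundness supplies the margin in (ii), whichever $M$ was computed.

**Lemma 8** *Let $f$ be $(T,\eta)$-round of order $s'$ at $w^*$. Let $\mu\in\Omega$ be $s'$-sparse, with $\rho\le\sqrt2$ and $f(\mu)>\eta$.*

*(a) If $M\succeq0$ has trace at most $1$ and is supported on $s'$ coordinates, then $n_i\cdot u\ge\rho\|n_i\|_M/(12T)$ for at least $3/4$ of the $i\in E$.*

*(b) If each $n_i$ has at least $d/2$ entries of magnitude at least $1$, then $n_i\cdot u\ge\rho/T$ for at least $3/4$ of the $i\in E$.*

Theorem 4 follows by taking the search routine to be a top eigenvector computation. ■

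### 4.2. 1-bit Compressed Sensing with Arbitrary Distortion

A nonzero vector $x$ is *$L$-flat* if at least $d/2$ of its entries have magnitude at least $\|x\|_\infty/L$.

**Theorem 9** *There is an absolute constant $C$ such that the following holds for every integer $k\ge2$. Let $w^*$ be $t$-sparse. Let a matrix with $L$-flat rows be a $(c_-,c_+,\epsilon)$-embedding of order $(2Kt)^{Ck}L^3$ at $w^*$. Then a deterministic algorithm, running in time $\mathrm{poly}(m,d,K,L,\log(2+c_+/\epsilon))$, returns $\hat w$ with*
$$\|\hat w-w^*\|=O\Big(\big(K^2(K^4t)^{1/k}\,\nu+\epsilon\big)/c_-\Big).$$

For constant $c_\pm$, order $t^{O(\log t)}L^3$ therefore gives error $O(\nu+\epsilon)$. The proof, in Appendix C, uses the following search routine.

**Lemma 10** *Given a $d\times d$ matrix $\Sigma\succeq0$ and integers $p,k\ge2$, one can do one of the following in time $\mathrm{poly}(d)$:*

- *find a $(16p^2)^k$-sparse unit $v$ with $v^\top\Sigma v\ge4$;*
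- *conclude that $v^\top\Sigma v\le6p^{1/(2k)}$ for every $p$-sparse unit $v$.*

## 5. 1-bit Compressed Sensing with Optimal Noise Tolerance

We give two settings in which the coefficient of $\nu$ is independent of $t$ at polynomial cost. The first requires no flatness.

**Theorem 11** *There is an absolute constant $C$ such that, for every B$\epsilon$SE of order $Ct$ and every $t$-sparse unit $w^*$, a deterministic algorithm returns $\hat w$ with $\|\hat w-w^*\|=O(\nu+t^2\epsilon)$ in time $\mathrm{poly}(m,d,\log(2+1/\epsilon))$.*

The main step extracts a tail bound from the Hamming distances alone. Let $\mathbb P$ be the uniform measure on the row indices.

**Lemma 12** *Consider a B$\epsilon$SE of order $5s$. Let $\mu$ be an $s$-sparse unit vector, let $j_0\notin\mathrm{supp}\,\mu$, and let $r\in(0,1]$. Set $\sigma_i=\max(|\mu\cdot x_i|/r,\ |x_{ij_0}|)$. Then for every $3s$-sparse unit $v$ and every $b\ge4$,*
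$$\mathbb P\{|v\cdot x_i|>b\sigma_i\}=O(r/b^2+\epsilon).$$

Both statements are proved in Appendix D. The second setting is that of random examples, and is treated in Appendix E.

**Theorem 13** *Let $\epsilon,\delta\in(0,1/2)$. Let $D$ be a distribution on $\mathbb R^d\setminus\{0\}$ such that all unit $v,w$ satisfy*
$$c_-\|v-w\|\le\Pr_{x\sim D}[\mathrm{sign}(v\cdot x)\ne\mathrm{sign}(w\cdot x)]\le c_+\|v-w\|.$$
*Draw $m$ points from $D$. An adversary who sees them chooses a unit $w^*$, labels them by $w^*$, and replaces at most $\nu m$ labeled examples arbitrarily. With probability $1-\delta$ over the points, for all choices of the adversary, a polynomial-time algorithm returns $\hat w$ with $\|\hat w-w^*\|=O(K^2(\nu+\epsilon)/c_-)$. The following sample sizes suffice.*

*(a) In general, $m=O\big((d\log(1/\epsilon)+\log(1/\delta))/\epsilon\big)$.*

*(b) If $w^*$ is $t$-sparse and $x\sim D$ is $L$-flat with probability at least $1-\epsilon$, then $m=O\big(K^8t^2L^4\epsilon^{-2}\log(d/\delta)\log^3(2KtL)\big)$.*

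Isotropic log-concave distributions satisfy the hypothesis with absolute constants $c_\pm$ (Balcan and Long, 2013). Their coordinates have density at most $1$ and exponential tails (Lovász and Vempala, 2007). Markov's inequality and a union bound then give $L=O(\log(d/\epsilon)/\epsilon)$. Part (b) thus includes uniform recovery in the setting of Awasthi et al. (2016), with a larger polynomial sample size.

## 6. Lower Bound for Sparse Signals

The quadratic dependence on $t$ in Theorem 13 is necessary for statistical query algorithms. Such an algorithm submits functions $\phi(x,y)\in[-1,1]$ and receives their expectations up to a tolerance $\tau$. This models access to about $\tau^{-2}$ examples.

**Theorem 14** *Fix $\nu,\zeta\in(0,1/2)$, let $t$ be large, and let $d=t^3$. Consider all distributions within total variation $\nu$ of the law of $(x,\mathrm{sign}(w^*\cdot x))$, where $x\sim N(0,I)$ and $w^*$ is a $t$-sparse unit vector. Suppose that a statistical query algorithm estimates $w^*$ to error $1/2$ with probability $2/3$ on each of them. Then $\tau=O_\nu(t^{\zeta-1})$, or the algorithm makes $2^{\Omega(t^\zeta)}$ queries.*

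The proof, in Appendix F, adapts the sparse mean estimation construction of Diakonikolas et al. (2017).

For fixed $\nu$, a sample of size $m$ from such a distribution is, with high probability, a B$\epsilon$SE of order $\Omega_\nu(m/\log d)$ with $\epsilon=O(\nu)$. The theorem is therefore evidence, though not a proof, that no efficient decoder has error $O(\nu+\epsilon)$ on all embeddings of order $t^{2-\Omega(1)}$.

## 7. Conclusion

For measurements with convex cells, a stable embedding suffices for efficient recovery with the optimal dependence on adversarial noise. Tail and moment assumptions can be replaced by a rescaling computed from the violated measurements.

The sparse case is not fully settled. For an arbitrary constant-distortion matrix, our $O(\nu+\epsilon)$ guarantee needs flat rows and quasi-polynomial order. We do not know whether either requirement can be removed. It is also open whether the upper embedding inequality, which exhaustive search does not use, is necessary for efficient decoding.

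## Appendix A. Embeddings Give Round Losses

**Proof of Lemma 3** We have $|f(w)-\mathrm{dis}(w,w^*)|\le\nu$. The lower embedding inequality gives the second claim. In particular, $f(\mu)>32(\nu+\epsilon)$ implies $\rho\le2f(\mu)/c_-$.

Let $g$ be $s$-sparse with $\|g\|\le\rho/(128K)\le1/64$. In the ball setting, $w^*+g\in\Omega$. In the spherical setting, $w^*+g$ lies in the same cells as its normalization, which is within $2\|g\|$ of $w^*$. In either case,
$$f(w^*+g)\le2c_+\|g\|+\nu+\epsilon\le\frac{c_-\rho}{64}+\frac{f(\mu)}{32}\le\frac{f(\mu)}{16}.\qquad\blacksquare$$

## Appendix B. Proofs of Section 4.1

**Proof of Lemma 5** Consider one step. Write $\mu=\mu_j$, $r=r_j$ and $z=\mu+\alpha rh'$. In the spherical setting,
$$\|H_sz\|\ge\|z_{\mathrm{supp}\,\mu}\|\ge z\cdot\mu=1 .$$
So in both settings all iterates are $s$-sparse points of $\Omega$.

One of the starting points is within $r_0=\sqrt2$ of $w^*$. Suppose that every iterate of its run has loss above $\eta'$. We prove $\|\mu_j-w^*\|\le r_j$ by induction. This suffices because the last $r_j$ is at most $\gamma$.

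Let $S=\mathrm{supp}\,w^*$, let $J$ be the set of coordinates kept by $H_s$, and let $I=S\cup J\cup\mathrm{supp}\,\mu$. Then $|I|\le3s$, so $\|h'_I\|\le\|h_I\|\le1$. Also $h'\cdot(w^*-\mu)=h\cdot u\ge\alpha\rho$. Hence
$$\|(z-w^*)_I\|^2\le\rho^2-2\alpha^2r\rho+\alpha^2r^2\le(1-\alpha^2)r^2 .$$
The last step holds at $\rho=0$ and $\rho=r$, and therefore on $[0,r]$ by convexity.

Next, $H_sz-w^*=(z-w^*)_{J\cup S}-z_{S\setminus J}$. If $s\ge d$, the last term vanishes. Otherwise, each of its at most $t$ entries is no larger in magnitude than any entry of $z$ on $J\setminus S$. That set has at least $s-t$ elements, and $z=z-w^*$ on it. Thus
$$\|z_{S\setminus J}\|\le\sqrt{\tfrac{t}{s-t}}\,\|(z-w^*)_I\|\le\tfrac{\alpha^2}{4}\|(z-w^*)_I\|.$$
It follows that $\|H_sz-w^*\|\le(1+\alpha^2/4)(1-\alpha^2/2)r\le r_{j+1}$. Projection onto the unit ball does not increase the distance to $w^*$. ■

**Proof of Lemma 6** By (i) and Cauchy–Schwarz, $\|h\|_{(3s)}\le1$. By (1) with $g=0$, the product $n_i\cdot u$ is negative only if $w^*\notin Q_i$. Such indices form at most an $f(w^*)/f(\mu)$ fraction of $E$. The vector $u$ is $2s$-sparse and has norm at most $\rho$. Applying (ii), and then Cauchy–Schwarz with (i) to the negative terms, gives
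$$\mathbb E_E\Big[\frac{n_i\cdot u}{\sigma_i}\Big]\ge\frac{\kappa\rho}{2}-\rho\sqrt{\Lambda\,\frac{f(w^*)}{f(\mu)}}\ge\frac{\kappa\rho}{4}.\qquad\blacksquare$$

**Proof of Lemma 7** The potential $\Phi=\mathbb E_E\log\sigma_i^2$ starts at $0$ and never exceeds $\log(1+B)$. In an update, put $b_i=\|n_i\|_V^2/\sigma_i^2$. Then $\theta b_i\le1/2$ and $\mathbb E_Eb_i\ge4$. The new value of $\sigma_i^2$ is at least $(1-\theta)(1+\theta b_i)\sigma_i^2$. On $[0,1/2]$ we have $\log(1+a)\ge3a/4$ and $\log(1-a)\ge-2a$. So $\Phi$ increases by at least $3\theta-2\theta=1/(2B)$. ■

**Proof of Lemma 8** Let $g$ be a random $s'$-sparse vector, and let $F\subseteq E$. Suppose that every $i\in F$ satisfies
$$\Pr_g\big[\|g\|\le\rho/T\ \text{ and }\ n_i\cdot(u+g)<0\big]\ge1/4. \tag{3}$$
For each fixed $g$, roundness and (1) show that this event holds for at most $|E|/16$ indices. Taking expectations gives $|F|\le|E|/4$. It remains to verify (3) when $F$ is the set of indices violating the claimed inequality.

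For (a), take $G\sim N(0,M)$ and $g=\rho G/(3T)$. Markov's inequality gives $\Pr[\|G\|>3]\le1/9$. With probability at least $0.4$ we have $n_i\cdot G\le-\|n_i\|_M/4$, and then $n_i\cdot(u+g)<0$. Since $0.4-1/9>1/4$, (3) holds.

For (b), take $g=\pm\rho e_j/T$ with a uniform sign and a uniform coordinate. Then $n_i\cdot g\le-\rho/T$ with probability at least $1/4$. ■

**Proof of Theorem 4** Scale each $n_i$ to have norm $\sqrt d$. Run Algorithm 2 with $B=d$ and $\Lambda=4$. The search routine tests $V=vv^\top$ for a top unit eigenvector $v$ of $\Sigma$. By Lemma 7, it stops after $O(d\log(2d))$ updates. At that point condition (i) of Lemma 6 holds.

Suppose that $f(\mu)>\eta$ and $\rho\le\sqrt2$. The matrix $M'=(I/d+M)/2$ has trace at most $1$, and $\sigma_i=\sqrt2\|n_i\|_{M'}$. Since $12\sqrt2<17$, Lemma 8(a) gives condition (ii) with $\kappa=1/(17T)$.

By Lemma 6, the hypothesis of Lemma 5 holds with $s=d$, $\alpha=\kappa/8$ and $\eta'=\max\{\eta,\,64f(w^*)/\kappa^2\}$. The output has the least loss among the iterates, which proves (a).

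For (b), Lemma 3 gives roundness with $\eta=32(\nu+\epsilon)$, and the upper embedding inequality gives $f_\gamma\le\nu+2\epsilon$. Thus $f(\hat w)=O(K^2\nu+\epsilon)$. The second claim of Lemma 3 finishes the proof. ■

## Appendix C. Analysis of the Sparse Case with Arbitrary Distortion

**Proof of Lemma 10** Join distinct coordinates $j,l$ by an edge if $|\Sigma_{jl}|\ge1/p$. Suppose that some vertex has at least $16p^2$ neighbors. The principal submatrix on that vertex and $16p^2$ of its neighbors has a column of norm at least $4$. We return its top eigenvector.

Otherwise, every ball of radius $k$ in the graph has at most $(16p^2)^k$ vertices. Compute the top eigenvalue of $\Sigma$ on each ball, and return an eigenvector if one of these is at least $4$. Assume that none is.

Let $\Sigma'$ keep only the diagonal and edge entries of $\Sigma$. On any set $S$ of at most $p$ coordinates, the principal submatrices satisfy $\|\Sigma_S-\Sigma'_S\|\le1$. Fix such an $S$ and $j\in S$. Let $R$ be the intersection of $S$ with the ball around $j$, so that $\|\Sigma'_R\|\le5$. Walks of length $k$ from $j$ stay in that ball. Hence
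$$\|(\Sigma'_S)^ke_j\|=\|(\Sigma'_R)^ke_j\|\le5^k.$$
Summing the squares over $j\in S$ gives $\|\Sigma'_S\|^{2k}\le\mathrm{tr}\,(\Sigma'_S)^{2k}\le p\,5^{2k}$. Therefore $\|\Sigma_S\|\le5p^{1/(2k)}+1\le 6p^{1/(2k)}$. ■

**Proof of Theorem 9** For a large absolute constant $C_0$, set
$$T=128K,\quad \kappa=\frac1{17T},\quad s=\lceil(C_0T^4t)^2\rceil,\quad p=3s,\quad \Lambda=6p^{1/(2k)},\quad\alpha=\frac{\kappa}{4\sqrt\Lambda}.$$
Since $k\ge2$, we have $17t/\alpha^4=O(T^4t\sqrt s)$, which is at most $s$. Also $\Lambda=O((K^4t)^{1/k})$.

Scale each $n_i$ so that $\|n_i\|_\infty=L$. At least half of its entries then have magnitude at least $1$. Run Algorithm 2, searching for $V=vv^\top$ by Lemma 10. Each $v$ found is $q$-sparse, where $q=\min(d,(16p^2)^k)$, so we may take $B=qL^2$. At termination, condition (i) of Lemma 6 holds.

By Lemma 7, $M$ is supported on at most $2qB\log(1+B)\le(2Kt)^{O(k)}L^3$ coordinates. For large $C$, Lemma 3 gives roundness of an order that covers both this support and $s$.

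Let $\mu$ be $s$-sparse, with $\rho\le\sqrt2$ and $f(\mu)>32(\nu+\epsilon)$. By the two parts of Lemma 8, at least half of the $i\in E$ satisfy
$$n_i\cdot u\ge\frac{\rho}{12T}\max(1,\|n_i\|_M)\ge\kappa\rho\sigma_i .$$
This is condition (ii). Apply Lemmas 6 and 5 with $\gamma=\min(1,\epsilon/c_+)$. As in Theorem 4(b), we get $f(\hat w)=O(\Lambda K^2\nu+\epsilon)$. Lemma 3 converts this into the stated distance bound. The running time is polynomial because $B\le dL^2$ and $\alpha^{-1}\le\mathrm{poly}(K,t)$. ■

## Appendix D. Decoding a Binary Stable Embedding

**Proof of Lemma 12** Let $v'$ be the component of $v$ orthogonal to $\mu$ and $e_{j_0}$. Then $|(v-v')\cdot x_i|\le2\sigma_i$. The event in the lemma therefore implies $|v'\cdot x_i|>b\sigma_i/2$. We may assume that $v'\ne0$. Define the linear forms
$$\xi=\frac{2\,v'\cdot x}{b\|v'\|},\qquad \xi_1=\frac{\mu\cdot x}{r},\qquad \xi_2=x_{j_0}.$$
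On the event, $|\xi|>\max(|\xi_1|,|\xi_2|)$. So the three forms
$$\xi+\xi_1,\qquad\xi+\xi_2,\qquad2\xi-\xi_1-\xi_2$$
have the same sign. Their coefficient vectors are nonzero and $(4s+1)$-sparse.

The indicator that three signs agree equals one minus half the number of disagreeing pairs. For a standard Gaussian $x$, each pair disagrees with probability equal to its angle divided by $\pi$. Hence the fraction of rows on which all three signs agree is at most the Gaussian probability plus $3\epsilon/2$.

For Gaussian $x$, the variables $\xi,\xi_1,\xi_2$ are independent, with standard deviations $2/b$, $1/r$ and $1$. The three forms sum to $4\xi$. If their signs agree, each has magnitude at most $4|\xi|$, so $|\xi_1|,|\xi_2|\le5|\xi|$. Conditioning on $\xi$ bounds the probability by $O(r\,\mathbb E\xi^2)=O(r/b^2)$. ■

**Proof of Theorem 11** A B$\epsilon$SE is a $(1/\pi,1/2,\epsilon)$-embedding at every $t$-sparse unit vector. Lemma 3 gives roundness with $T=64\pi$. We use Algorithm 1 with an absolute constant $\alpha$, determined below, and $s=\lceil17t/\alpha^4\rceil$. We require order $5s$. If $d\le5s$, Theorem 4 applies, so assume $d>5s$.

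Let $\mu$ be an $s$-sparse unit vector with $\rho\le\sqrt2$, and put $r=f(\mu)=\mathbb P(E)$. Suppose that
$$r>C_1(\nu+s^2\epsilon) \tag{4}$$
for a large absolute constant $C_1$. By Lemma 3, $\rho\le2\pi r$.

*The direction.* Choose $j_0\notin\mathrm{supp}\,\mu$ and define $\sigma_i$ as in Lemma 12. For $i\in E$, obtain $a_i$ from $y_ix_i/\sigma_i$ by clipping each entry to $[-U,U]$, where $U=\sqrt{r/\epsilon}$. If $\sigma_i=0$, set $a_i=0$. Such rows have mass at most $\epsilon$, because $\mathrm{dis}(\mu,-\mu)\ge1-\epsilon$. Let $h=\mathbb E_E[a_i]/C_2$ for an absolute constant $C_2$.

*Contribution of a set of rows.* After intersecting with $E$, the bound of Lemma 12 holds for all $b>0$, since $\mathbb P(E)=r$. Suppose that $0\le Z\le Z_0$ and $\mathbb P(E\cap\{Z>b\})=O(r/b^2+\epsilon)$. For any $F\subseteq E$, integrating the tail gives
$$\int_FZ\,d\mathbb P\le\int_0^\infty\min\{\mathbb P(F),O(r/b^2)\}\,db+O(\epsilon Z_0)=O\big(\sqrt{r\,\mathbb P(F)}+\epsilon Z_0\big). \tag{5}$$

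Fix a $3s$-sparse unit $v$. Let $X_v\subseteq E$ contain the rows with $\sigma_i=0$ or with a clipped entry in $\mathrm{supp}\,v$. Applying the tail bound to coordinate vectors gives $\mathbb P(X_v)=O(s\epsilon)$. Apply (5) to each $|a_{ij}|$ with $Z_0=U$. Since $\|v\|_1\le\sqrt{3s}$,
$$\int_{X_v}|v\cdot a_i|\,d\mathbb P=O(s\sqrt{r\epsilon}).$$
Outside $X_v$, we have $|v\cdot a_i|=|v\cdot x_i|/\sigma_i\le\sqrt{3s}\,U$, and (5) applies again. Together these give, for every $F\subseteq E$,
$$\int_F|v\cdot a_i|\,d\mathbb P=O\big(\sqrt{r\,\mathbb P(F)}+s\sqrt{r\epsilon}\big). \tag{6}$$
Taking $F=E$ and using (4) gives $\|h\|_{(3s)}\le1$ for a suitable $C_2$.

*Margin.* Apply roundness and (1) to the three vectors $g=\pm\rho e_{j_0}/T$ and $g=\rho\mu/T$. Recall that $n_i\cdot\mu=-|\mu\cdot x_i|$ on $E$. For all but $3/16$ of the $i\in E$,
$$n_i\cdot u\ge\frac\rho T\max(|x_{ij_0}|,\ |\mu\cdot x_i|).$$
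For all but a further $1/16$, we have $w^*\in Q_i$, so $n_i\cdot u\ge(w^*\cdot\mu)|\mu\cdot x_i|$. Either $\rho\ge1$ or $w^*\cdot\mu\ge1/2$. In both cases $n_i\cdot u\ge|\mu\cdot x_i|/T$. Since $\rho\le2\pi r$, at least $3/4$ of the $i\in E$ satisfy $n_i\cdot u\ge\kappa\rho\sigma_i$, where $\kappa=1/(2\pi T)$.

*Conclusion.* By (4), $\rho>0$, so $u\ne0$. Let $F$ be the union of $X_{u/\|u\|}$ and the corrupted rows in $E$. Then $\mathbb P(F)=O(\nu+s\epsilon)$. On $E\setminus F$ we have $u\cdot a_i=u\cdot n_i/\sigma_i\ge0$. By (4) and (6), for large $C_1$,
$$\int_Eu\cdot a_i\,d\mathbb P\ge\kappa\rho\big(\tfrac34r-\mathbb P(F)\big)-O\big(\rho r/\sqrt{C_1}\big)\ge\frac{\kappa\rho r}{4}.$$
Thus (2) holds with $\alpha=\kappa/(4C_2)$. None of these constants depends on $s$. Lemma 5 with $\gamma=\min(1,\epsilon)$ gives $f(\hat w)=O(\nu+t^2\epsilon)$, and Lemma 3 finishes the proof. ■

## Appendix E. Random Measurements

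We use the following standard facts (Boucheron et al., 2005; Shalev-Shwartz and Ben-David, 2014).

- For a class of VC dimension $\Delta$, a sample of size $O((\Delta\log(1/\epsilon)+\log(1/\delta))/\epsilon)$ has the following property with probability $1-\delta$. Every set of probability $P$ has empirical frequency in $[P/2-\epsilon,\ 2P+\epsilon]$.
- Such a class has Rademacher complexity $O(\sqrt{\Delta/m})$. Linear functions of $\ell_1$ norm at most $W$, on $N$ features bounded by $R$, have complexity $O(WR\sqrt{\log(2N)/m})$.
- Rademacher complexity is subadditive, and composition with an $\ell$-Lipschitz function multiplies it by $O(\ell)$. For a $[0,1]$-valued class of complexity $\mathcal R$, all empirical means are within $O(\mathcal R+\sqrt{\log(1/\delta)/m})$ of their expectations, with probability $1-\delta$.

**Proof of Theorem 13** Any zero rows supplied by the adversary may be replaced by an arbitrary nonzero vector.

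For (a), disagreement regions of halfspaces have VC dimension $O(d)$. So the original sample is a $(c_-/2,2c_+,\epsilon)$-embedding at every unit vector. Replacing $\nu m$ rows increases the slack by at most $\nu$ and leaves $f(w^*)\le\nu$. Theorem 4(b) applies.

For (b), ignore each row that is not $L$-flat by setting its $Q_i$ to $\mathbb R^d$. Scale all flat vectors so that $\|x\|_\infty=L$. For a large absolute constant $C_0$, set
$$\kappa=\frac1{C_0K},\quad\Lambda=4,\quad\alpha=\frac\kappa8,\quad s=\lceil17t/\alpha^4\rceil,\quad B=3sL^2.$$
The search routine maximizes $\langle V,\Sigma\rangle$ over
$$\mathcal M=\Big\{V\succeq0:\ \mathrm{tr}\,V\le1,\ \textstyle\sum_{j,l}|V_{jl}|\le3s\Big\}.$$
This convex set contains $vv^\top$ for every $3s$-sparse unit $v$. By Lemma 7, Algorithm 2 terminates in polynomial time with $M\in\mathcal M$, and condition (i) of Lemma 6 holds.

*A uniform margin bound.* Put $\sigma_M(x)=(1+\|x\|_M^2)^{1/2}$. We claim that, with probability $1-\delta/2$, the original sample satisfies
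$$\mathbb P\{x_i\text{ is flat and }|w^*\cdot x_i|<\lambda\sigma_M(x_i)\}=O(c_+\lambda+\epsilon) \tag{7}$$
for all $t$-sparse unit $w^*$, all $M\in\mathcal M$ and all $\lambda\in(0,1/100]$.

First fix these parameters and a flat $x$ with $|w^*\cdot x|<3\lambda\sigma_M(x)$. Then $|w^*\cdot x|<4.5\lambda\max(1,\|x\|_M)$. Consider the random perturbations $g=18\lambda G$ with $G\sim N(0,M)$, and $g=\pm5\lambda e_j$. As in Lemma 8, for one of them the following event has probability at least $1/4$: the norm of $g$ is at most $54\lambda$, and $w^*+g$ disagrees with $w^*$ on $x$. A fixed $g$ of this size causes disagreement on $D$-mass at most $108c_+\lambda$. Averaging over $x$ gives
$$\Pr_{x\sim D}[x\text{ is flat and }|w^*\cdot x|<3\lambda\sigma_M(x)]=O(c_+\lambda). \tag{8}$$

To pass to the sample, consider the integers $\ell\ge0$ with $4^\ell\le1+B$. Define the following functions on flat vectors, and set them to zero elsewhere:
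$$\chi_\ell=\mathbf 1\{2^\ell\lambda\le|w^*\cdot x|<2^{\ell+1}\lambda\},\qquad
\psi_\ell=\min\{1,\ (1+2(\sigma_M^2-4^\ell))_+\}.$$
The indicator in (7) is at most
$$\mathbf 1\{x\text{ is flat},\ |w^*\cdot x|<\lambda\}+\sum_\ell(\chi_\ell+\psi_\ell-1)_+ .$$
The terms have disjoint supports, and $\psi_\ell>0$ implies $\sigma_M^2>4^\ell/2$. So this sum is at most the indicator in (8).

The first term and the $\chi_\ell$ range over classes of VC dimension $O(t\log(2d))$. The function $x^\top Mx$ is linear in $d^2$ features bounded by $L^2$, with $\ell_1$ norm at most $3s$. Each term therefore has Rademacher complexity $O(sL^2\sqrt{\log(2d)/m})$. There are $O(\log B)$ terms and $s=O(K^4t)$. The stated sample size makes the total deviation at most $\epsilon$, which proves (7).

*Conclusion.* With probability $1-\delta/2$, at most $2\epsilon m$ original rows are not flat, and all disagreements between $s$-sparse vectors are within $\epsilon$ of their expectations. Then every $s$-sparse unit $w$ satisfies
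$$c_-\|w-w^*\|-\nu-3\epsilon\le f(w)\le c_+\|w-w^*\|+\nu+\epsilon. \tag{9}$$

Let $\mu$ be an $s$-sparse unit vector with $\rho\le\sqrt2$ and $f(\mu)>C_1K^2(\nu+\epsilon)$. By (9), $\rho\le2f(\mu)/c_-$. Every unreplaced row in $E$ satisfies $n_i\cdot u\ge|w^*\cdot x_i|$. By (7) with $\lambda=\kappa\rho$, the rows of $E$ with $n_i\cdot u<\kappa\rho\sigma_i$ have mass at most
$$O(c_+\kappa\rho+\epsilon)+\nu\le f(\mu)/2,$$
provided that $C_0$ and then $C_1$ are large. This is condition (ii) of Lemma 6. For large $C_1$ we also have $f(\mu)\ge64\nu/\kappa^2$. Lemmas 6 and 5, with $\gamma=\min(1,\epsilon/c_+)$, together with (9), prove the theorem. ■

## Appendix F. Lower Bound for Sparse Signals

**Proof of Theorem 14** Let $k=\lceil t^\zeta\rceil$ and $\beta=t^{\zeta-1}$. Two random $t$-subsets of $[d]$ share at least $k$ elements with probability at most $(t^2/d)^k=t^{-k}$. By a union bound, there are $N=\lfloor t^{k/2}\rfloor$ subsets whose pairwise intersections have size less than $k$. Their normalized indicator vectors form a family $\mathcal V$ with $0\le v\cdot v'\le\beta$ for distinct members.

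Let $A$ be the mixture of a standard half-normal law, with weight $1-\nu$, and $N(-b,1)$, with weight $\nu$. Choose $b$ so that $A$ has mean zero. For $v\in\mathcal V$, define $P_v$ as follows. Draw a uniform sign $y$. Independently draw a vector $z$ with law $A$ along $v$ and an independent standard Gaussian component in $v^\perp$. Set $x=yz$. The half-normal component is exactly the noiseless distribution with target $v$, so $P_v$ is admissible.

Let $P_0$ have standard Gaussian $x$ and an independent uniform label. Then $dP_v/dP_0=R(y\,v\cdot x)$, where $R$ is the density of $A$ relative to $N(0,1)$. This function is square integrable. Since $A$ has mean zero, its expansion in orthonormal Hermite polynomials is $R=1+\sum_{j\ge2}a_j\mathrm{He}_j$. Put $\chi=\sum_ja_j^2$, which depends only on $\nu$, and $R_v=dP_v/dP_0-1$. In $L^2(P_0)$, for $v\ne v'$,
$$\|R_v\|^2=\chi,\qquad\langle R_v,R_{v'}\rangle=\sum_{j\ge2}a_j^2(v\cdot v')^j\le\beta^2\chi .$$

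Suppose that $\tau\ge\beta\sqrt{2\chi}$. Fix a query $\phi$, and let $n$ be the number of $v$ with $\langle\phi,R_v\rangle>\tau$. Cauchy–Schwarz gives $n^2\tau^2\le n\chi+n^2\beta^2\chi$, so $n\le\beta^{-2}$. The same holds for $-\phi$. Hence $\mathbb E_{P_0}\phi$ is a valid answer for all but $2\beta^{-2}$ members of $\mathcal V$.

Choose $v\in\mathcal V$ uniformly, and let the oracle give this answer whenever it is valid. If the algorithm makes $Q$ queries, then except with probability $2Q/(\beta^2N)$ its run coincides with one that is independent of $v$. Members of $\mathcal V$ are more than distance $1$ apart, so the output of that run is within $1/2$ of at most one of them. The success probability is at most $2Q/(\beta^2N)+1/N$. This forces $Q\ge\beta^2N/4=2^{\Omega(t^\zeta)}$. ■
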